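\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ls}{\log^{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Switched Plants Rule Out Full Nesterov Acceleration:\\
The Exact Dimension-Free Rate of Deterministic\\ Sampled-Data Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a stable switched linear system, whose modes share their equilibria, can be steered to the minimizer of a smooth convex cost. We consider all deterministic sampled-data controllers that evaluate the output cost and its gradient only at the measured output, and we seek guarantees that do not depend on the dimension. We show that Nesterov's accelerated rates cannot be attained in this setting. For strongly convex costs with large condition number $\kappa$, the optimal worst-case exponential rate has order $1/(\sqrt\kappa\,2^{\ls\kappa})$, where $\ls$ is the iterated logarithm. For convex costs, the optimal worst-case error at time $T$ has order $4^{\ls T}/T^2$. The lower bounds use a high-dimensional plant that is stable under arbitrary switching and switches at most once per sample. They hold uniformly in the sampling rate, even if the controller knows the plant and measures its state and past modes. The matching upper bounds are attained by a hybrid controller with nested momentum resets. In a companion discrete-time model with a prescribed bound on transients, we show that the rate $O(1/T^2)$ is attainable if and only if that bound vanishes after finitely many steps.
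\end{abstract}

\section{Introduction}

We study the limits of acceleration when an optimization algorithm is placed in feedback with the switched linear time-invariant (LTI) plant
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u+E_\sigma\omega,\qquad y=Cx+D\omega .
\end{equation}
Here $u\in\R^m$ is the input, $y$ is the output, $\omega$ is an unknown Lipschitz disturbance, and $\sigma$ is a piecewise constant signal with finitely many values. The controller must find the equilibrium that solves
\begin{equation}\label{eq:opt}
\min_u\ \phi(u,\omega):=\phi_u(u)+\phi_y(Gu+H\omega),
\end{equation}
where $Gu+H\omega$ is the steady-state output. In place of the gradient of $\phi$, feedback optimization uses the measurement
\begin{equation}\label{eq:g}
g=\nabla\phi_u(u)+G^\top\nabla\phi_y(y),
\end{equation}
which is corrupted by the transients that the controller itself excites.

Gradient controllers driven by \eqref{eq:g} are analyzed in \cite{Menta,Colombino,Hauswirth}, and sampled-data versions in \cite{Belgioioso}. Momentum is more delicate, since a plant can destabilize the continuous-time Nesterov flow \cite{Hauswirth}. Bianchin, Poveda, and Dall'Anese \cite{BPD} asked whether accelerated methods can nevertheless serve as controllers for \eqref{eq:plant}, and proved that resets restore stability. Their guarantees require a small gain, and they leave open how much acceleration remains in physical time. The benchmark is offline optimization, where the optimal error after $T$ gradients has order $1/T^2$, and the optimal exponential rate has order $1/\sqrt\kappa$ \cite{NY,Nesterov}.

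For some dynamics this benchmark is met. A fixed delay costs only a constant factor \cite{ASS}, and the accelerated exponential rate can be reached without idling \cite{DREAM}. For given LTI or switched dynamics, rates can be certified and controllers synthesized by semidefinite programming \cite{SE,Miller}, although such certificates do not limit what other controllers can do. For a general stable plant, one may wait for a time of order $\log\kappa$ after each step of an accelerated method, which gives a rate of order $1/(\sqrt\kappa\log\kappa)$. It is natural to expect that a better design removes the loss entirely.

Our main result is that no deterministic sampled-data design does. In high dimension, switching forces a slowdown of order $2^{\ls\kappa}$, which is unbounded. To our knowledge, this is the first lower bound for feedback optimization of uniformly stable plants whose dependence on $\kappa$ exceeds that of Nemirovski and Yudin. We also show that the bound is exact up to a constant factor. The controller that attains it replaces the single reset timer of \cite{BPD} by about $\ls\kappa$ nested timers.

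The lower bound starts from the resisting oracle of \cite{NY} and smooths a maximum of affine functions, as in \cite{GN,Drori}. The new ingredient is a recursion that gains a factor of two at each of $\ls\kappa$ time scales. The upper bound iterates G\"uler's second accelerated proximal scheme \cite{Guler}, with inner solvers in the spirit of \cite{Catalyst}, and treats gradients at shifted points as in \cite{DGN}.

\section{Preliminaries and Problem Statement}

We write $|\cdot|$ for the Euclidean norm and its induced norm. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Let $\tau_0=1$, $\tau_{k+1}=2^{\tau_k}$, and $\ls s:=\min\{k\ge0:s\le\tau_k\}$. The signals $u$ and $\sigma$ are taken to be left-continuous.

\subsection{Plants and Costs}

\begin{assumption}\label{as:eq}
Every $A_\sigma$ is Hurwitz, and the matrices $X:=-A_\sigma^{-1}B_\sigma$ and $Y:=-A_\sigma^{-1}E_\sigma$ do not depend on $\sigma$.
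\end{assumption}

Thus $G=CX$ and $H=CY+D$. We choose the units of $y$ so that $|G|=1$.

\begin{assumption}\label{as:stab}
For some $b\ge\max\{1,|C|,|D|,|X|,|Y|\}$, the transition matrix of $\dot x=A_{\sigma(t)}x$ satisfies $|\Phi(t,s)|\le be^{-(t-s)}$ for all $t\ge s\ge0$.
\end{assumption}

After a choice of time unit, Assumption~\ref{as:stab} holds under a common quadratic Lyapunov function or a sufficiently large average dwell time \cite{HM}.

\begin{assumption}\label{as:cvx}
The functions $\phi_u$ and $\phi_y$ are convex, and are $\ell_u$-smooth and $\ell_y$-smooth, respectively. Problem \eqref{eq:opt} has a solution $u^*$, with value $\phi^*$. We set $\ell:=\ell_u+\ell_y>0$.
\end{assumption}

\begin{assumption}\label{as:sc}
For every $\omega$, the function $\phi(\cdot,\omega)$ is $\mu$-strongly convex, and $\kappa:=\ell/\mu\ge2$.
\end{assumption}

We omit $\omega$ from $\phi$ when it is fixed. The tracking error is $\tilde z:=(x-Xu^*-Y\omega,\ u-u^*)$, and the transient of the plant is $\tilde x:=x-Xu-Y\omega$. Let $\Omega:=\operatorname{ess\,sup}|\dot\omega|$. If $u$ is piecewise constant with jumps $J_i$ at times $s_i$, variation of constants gives
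\begin{equation}\label{eq:voc}
|\tilde x(t)|\le be^{-(t-s)}|\tilde x(s)|+b^2\sum_{s\le s_i<t}e^{-(t-s_i)}|J_i|+b^2\Omega .
\end{equation}

\subsection{Problem Statement}

Fix a sampling period $h$ such that $1/h$ is a positive integer. At each time $t=ih$, a \emph{controller} observes $x(t)$, $y(t)$, the restriction of $\sigma$ to $[0,t]$, and the pair $\phi_y(y(t))$, $\nabla\phi_y(y(t))$. It then selects a constant input for $(t,t+h]$ as an arbitrary deterministic function of its observations so far. It may know the plant matrices, the function $\phi_u$, the horizon, and the parameters of the class of costs. No continuity, finite-memory, or linear-span condition is imposed.

As in \eqref{eq:g}, the function $\phi_y$ is accessed only at the measured output. Some restriction of this kind is needed, since unlimited offline evaluations would remove the optimization problem from the loop.

\begin{problem}\label{prob}
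Determine the order of the best guarantees that hold uniformly over dimensions, plants, switching signals, and costs. Specifically, for constant $\omega$, determine:
\begin{enumerate}
\item[(i)] the smallest worst-case value of $\phi(u(T))-\phi^*$ under Assumptions~\ref{as:eq}--\ref{as:cvx}, when $\tilde x(0)=0$ and $|u(0)-u^*|\le R$;
\item[(ii)] the supremum of the rates $\rho$ for which $|\tilde z(t)|\le ae^{-\rho t}|\tilde z(0)|$ can be guaranteed under Assumptions~\ref{as:eq}--\ref{as:sc}, where $a$ may depend arbitrarily on $\rho,\ell,\mu,b,h$, but on nothing else.
\end{enumerate}
\end{problem}

\section{Main Results}

\subsection{A Lower Bound for All Controllers}

Let $\mathcal N$ be a finite set of unit vectors in $\R^m$ such that every unit vector has inner product at least $1/2$ with some element of $\mathcal N$. Consider the plant with state $(x_1,x_2,x_3)\in\R^m\times\R\times\R^m$, modes $\sigma=(\nu,\nu')\in\mathcal N^2$, no disturbance, and dynamics
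\begin{equation}\label{eq:hard}
\begin{aligned}
\dot x_1&=2(u-x_1), &\qquad \dot x_2&=-x_2+2\ip{\nu}{u-x_1},\\
\dot x_3&=\tfrac2h\,(28x_2\nu'-x_3), & y&=x_1+x_3 .
\end{aligned}
\end{equation}
Every mode is Hurwitz with equilibrium $(u,0,0)$, so $G=I$. For $u=0$, successive integration bounds $|x_1(t)|$, $|x_2(t)|$, and $|x_3(t)|$ by $1$, $3$, and $169$ times $e^{-(t-s)}|x(s)|$. Hence Assumptions~\ref{as:eq} and~\ref{as:stab} hold with $b=200$, for every $m$, every $h$, and every switching signal.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $T\ge1$ be an integer, let $\ell,R>0$ and $\kappa\ge\kappa_0$, and let $m$ be sufficiently large in terms of $T,h,\kappa$. Consider any controller for \eqref{eq:hard}, with $x(0)=0$, $u(0)=0$, and $\phi_u=0$.
\begin{enumerate}
\item[(a)] There exist a switching signal and a convex $\ell$-smooth cost $\phi_y$, with a minimizer of norm at most $R$, such that
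\[
\phi(u(t))-\phi^*\ge c_0\,4^{\ls T}\,\frac{\ell R^2}{T^2}\qquad\text{for all }t\in[0,T].
\]
\item[(b)] There exist a switching signal and an $\ell$-smooth, $(\ell/\kappa)$-strongly convex cost $\phi_y$ such that $\phi(0)>\phi^*$ and
\[
\phi(u(t))-\phi^*\ge\frac1{32}\exp\Big(-\frac{T}{c_0\sqrt\kappa\,2^{\ls\kappa}}\Big)\big(\phi(0)-\phi^*\big)\qquad\text{for all }t\in[0,T].
\]
\end{enumerate}
In both cases, $\sigma$ is constant on each sampling interval.
\end{theorem}

The mechanism is as follows. The plant can turn any recent motion of the input into a transient that makes the next gradients less informative. Informative measurements taken within $n$ time units are therefore effectively confined to a ball of radius $e^{O(n)}$, on the natural scale of the cost. A direction along which the cost varies much more slowly is frozen for these $n$ time units. One frozen direction lets the adversary reduce the progress per measurement by a factor of four, but setting it up is worthwhile only over a period of length $e^{\Theta(n)}$. The argument then restarts at this longer period, and it can be repeated $\ls T-O(1)$ times.

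\subsection{A Matching Controller with Nested Resets}\label{sec:ctrl}

Given an integer $\bar N\ge2$, let $L$ be the least integer with $\tau_L^2\ge\bar N$. Define
\[
K_k:=\tau_k^2/\tau_{k-1}^2\quad(1\le k<L),\qquad K_L:=\lceil\bar N/\tau_{L-1}^2\rceil,\qquad N_k:=K_1\cdots K_k,
\]
with $N_0:=1$ and $N:=N_L$. Each $K_k$ is an integer no smaller than $2$. Moreover, $N_k\le\tau_k^2$, $\bar N\le N\le2\bar N$, and $L\le\ls\bar N$. The gains are
\[
\eta_0:=\frac1{8\ell},\qquad \eta_k:=\frac{K_k(K_k+1)}4\,\eta_{k-1}.
\]

A \emph{call} takes a center $v\in\R^m$ and returns a point and a slope. A call of level $0$ applies $u=v$, waits, takes one reading $g$ of \eqref{eq:g}, and returns $(v-g/(2\ell),\,g)$. A call of level $k\ge1$ resets its momentum by setting $p_0=r_0=v$. For $i=1,\dots,K_k$, it computes
\begin{equation}\label{eq:call}
v_i=\frac{(i-1)p_{i-1}+2r_{i-1}}{i+1},\qquad (p_i,s_i)=\mathrm{Call}_{k-1}(v_i),\qquad r_i=r_{i-1}-i\eta_{k-1}s_i .
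\end{equation}
It returns the point $p_{K_k}$ and the slope $\sum_i is_i/\sum_i i$.

It remains to fix the waiting times. Let $w(n):=\lceil\ln(500b^4n^8)\rceil$. An \emph{epoch} is one call of level $L$. Its readings $g_0,\dots,g_{N-1}$ are taken at times $t_0<\dots<t_{N-1}$, with inputs $u_0,\dots,u_{N-1}$, where $u_0$ is its center. For $i<j$, let $k(i,j)$ be the level of the smallest call that contains readings $i$ and $j$. The input $u_j$ is applied on $(t_{j-1},t_j]$, where
\[
t_j-t_{j-1}=w(N_{k(j-1,j)}).
\]
The returned point $u_N$ is then applied for $w(N)$ time units, until a time $t_N$. If another epoch follows, it has center $u_N$ and takes its first reading at $t_N$. Before the first epoch, whose center is $u(0)$, this input is held for $w(N)$ time units.

The controller acts only at integer times, so it is available for every $h$. It uses the signal \eqref{eq:g} and the numbers $b,\ell,\bar N$, and it does not observe $x$ or $\sigma$. Below, $c_b$ denotes a positive constant that depends only on $b$ and may change from line to line.

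\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:eq}--\ref{as:cvx} hold.
\begin{enumerate}
\item[(a)] If $\omega$ is constant, then for each $T\ge1$, at most one epoch followed by a constant input achieves
\[
\phi(u(T))-\phi^*\le c_b\,4^{\ls T}\,\frac{\ell\,(|u(0)-u^*|^2+|\tilde x(0)|^2)}{T^2}.
\]
\item[(b)] If Assumption~\ref{as:sc} also holds, then repeated epochs with $\bar N=\lceil64\sqrt\kappa\,2^{\ls\kappa}\rceil$ achieve, for all $t\ge0$,
\[
|\tilde z(t)|\le c_b\,\kappa^9\Big[\exp\Big(-\frac{t}{c_b\sqrt\kappa\,2^{\ls\kappa}}\Big)|\tilde z(0)|+\Omega\Big].
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $b\ge200$, and let $T\ge1$ be an integer and $\kappa\ge\kappa_0$. Uniformly in $h$, the answers to parts (i) and (ii) of Problem~\ref{prob} are
\[
\Theta\Big(4^{\ls T}\frac{\ell R^2}{T^2}\Big)\qquad\text{and}\qquad\Theta\Big(\frac1{\sqrt\kappa\,2^{\ls\kappa}}\Big).
\]
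\end{corollary}

Part (i) and the attainability in part (ii) are immediate. For the converse in (ii), the instance of Theorem~\ref{thm:lower}(b) has $|\tilde z(0)|^2=2|u^*|^2$. A guarantee with constants $(a,\rho)$ would therefore give $\phi(u(T))-\phi^*\le2\kappa a^2e^{-2\rho T}(\phi(0)-\phi^*)$. Letting $T\to\infty$ bounds $\rho$, whatever the value of $a$.

\begin{remark}
The loss is unbounded but extremely slow: $\ls\kappa\le5$ for $\kappa\le2^{65536}$. The corollary settles the order of growth, and we have not optimized the constants or the prefactor $\kappa^9$. The hard instance depends on the controller and on the horizon, and its dimension and number of modes grow with $T$. We prove no lower bound for fixed dimension, for quadratic costs, or for randomized or continuously measuring controllers.
\end{remark}

\subsection{When Full Acceleration Is Possible}

Faster decay of the transients does not remove the obstruction. Let $\pi:\{0,1,\dots\}\to[0,\infty)$ be nonincreasing, and consider the following discrete-time model with $u_{-1}=0$. At step $j\ge0$, a deterministic controller selects $u_j\in\R^m$. The plant selects any $y_j$ with
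\begin{equation}\label{eq:kernel}
|y_j-u_j|\le\sum_{i=0}^j\pi(j-i)\,|u_i-u_{i-1}|,
\end{equation}
and the controller observes $y_j$, $\phi(y_j)$, and $\nabla\phi(y_j)$. Let $\mathcal E_\pi(T)$ be the supremum over $m$ of the minimax value of $\phi(u_T)-\phi^*$, over convex $1$-smooth costs with a minimizer in the unit ball.

\begin{theorem}\label{thm:dich}
If $\pi(n)=0$ for some $n$, then $\mathcal E_\pi(T)=O(1/T^2)$. Otherwise $T^2\mathcal E_\pi(T)\to\infty$.
\end{theorem}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

Steps 1--4 construct an adversary for an abstract query game. Step 5 shows that the plant \eqref{eq:hard} forces every controller to play this game. Steps 6 and 7 prove (a) and (b). By scaling the cost, we may assume that $\ell=1$.

\medskip\noindent\textbf{Step 1: the game.}
Fix $\theta\in[0,1/2]$ and a nondecreasing function $Q:\{1,2,\dots\}\to[1,\infty)$, and put $q(p):=\theta|p|^2/2$. The adversary keeps a finite list of affine functions, called \emph{cuts}, which initially contains only the zero function. Let $\Lambda$ be their maximum, and let
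\begin{equation}\label{eq:env}
f(y):=\min_p\big\{\Lambda(p)+q(p)+\tfrac12|p-y|^2\big\}.
\end{equation}
This Moreau envelope is $1$-smooth and $\theta/(1+\theta)$-strongly convex. It has the same minimum and minimizers as $\Lambda+q$. If $p$ attains the minimum in \eqref{eq:env}, then $\nabla f(y)=y-p$ and
\begin{equation}\label{eq:prox}
(1+\theta)p=y-s,\qquad s\text{ a convex combination of gradients of cuts}.
\end{equation}

A query $y$ is answered with the current $f(y)$ and $\nabla f(y)$, and the point $p$ is \emph{recorded}. An affine function $\psi$ is \emph{admissible} if $\psi(p)\le\Lambda(p)$ at all points recorded so far. The adversary adds only admissible cuts. Such an addition does not decrease $\Lambda$ anywhere and does not change it at a recorded point. Hence all answers are those of the final function $f$.

The game is played in rounds $j=0,1,\dots$. In round $j$, the adversary first receives an \emph{anchor} $a_j\in\R^m$. It then chooses one or more \emph{fresh} directions, the last of which is denoted by $d_j$, and adds a cut. A fresh direction is a unit vector orthogonal to all earlier anchors, queries, control inputs, and fresh directions. Finally, the adversary answers finitely many queries $y$, each of which must satisfy
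\begin{equation}\label{eq:rule}
|y-a_i|\le Q(j+1-i)\,\ip{d_j}{y}\qquad\text{for all }0\le i\le j .
\end{equation}
To such a query we associate the number $\zeta:=\ip{d_j}{y}/(1+\theta)\ge0$.

The gradient of every cut will lie in the span of the fresh directions chosen so far. By \eqref{eq:prox}, each fresh direction is then orthogonal to all points recorded before it.

An \emph{$(n,\lambda,\varrho,\beta)$-strategy} takes a number $\gamma>0$ and an admissible $\psi$ whose gradient lies in the span of the earlier fresh directions. It plays $n$ rounds and has the following properties, where $V$ is the span of the fresh directions that it chooses.
\begin{enumerate}
\item[(S1)] Each cut that it adds is admissible and has the form $\psi+\xi$, with $\nabla\xi\in V$ and $\xi(0)\le0$.
\item[(S2)] There is $\Delta\in V$ with $|\Delta|^2\le\varrho$ such that $\ip{\nabla\xi}{\Delta}\le-\gamma$ for all these cuts.
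\item[(S3)] Each point $p$ recorded in these rounds satisfies $\Lambda(p)\ge\psi(p)-\lambda\gamma^2+\beta\gamma\zeta$.
\end{enumerate}
Thus $\varrho$ controls how far the minimizer moves, and $\lambda$ controls how much progress is conceded.

Adding the single cut $\psi+\gamma\ip{d_j}{\cdot}$ is a $(1,1,1,1)$-strategy. It is admissible because $d_j$ is orthogonal to the recorded points, and (S2) holds with $\Delta=-d_j$. No other cut has a component along $d_j$, so \eqref{eq:prox} gives $\ip{d_j}{p}\ge\zeta-\gamma$. This proves (S3).

\medskip\noindent\textbf{Step 2: a one-dimensional lemma.}
The next lemma is the source of the factor four.

\begin{lemma}\label{lem:one}
Let $U\ge4$ be an integer, let $\alpha>0$, and let $I:=[U/(2U-1),\,U]$. Start from $F=0$ on $I$. An update with slope $\bar M\in\R$ takes the smallest minimizer $v$ of $F(w)-\bar Mw$ on $I$ and replaces $F$ by
\begin{equation}\label{eq:update}
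F^+(w):=\max\{F(w),\ F(v)+\bar M(w-v)+\alpha v^2\}.
\end{equation}
Suppose that $K$ updates are made in consecutive blocks of $U^3$ updates, and that the slope is constant within each block. Then the final function satisfies
\[
F(1)\le\frac{\alpha K}4\cdot\frac{1+4/U}{1-1/U}.
\]
\end{lemma}

\begin{proof}
The function $F$ remains convex and piecewise affine. Let $\Psi(F):=\int_I2F(w)w^{-3}\,dw$. The measure $2w^{-3}dw$ on $I$ has mass $4-4/U$ and first moment $4-4/U$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\Psi(F)\ge(4-4/U)F(1).
\end{equation}

Consider one update, and put $\hat F(w):=F(w)-\bar Mw$. The update replaces $\hat F$ by $\max\{\hat F,\ \min\hat F+\alpha v^2\}$. The smallest minimizer $v^+$ of this new function satisfies $v^+\le v$. Moreover, $F^+-F$ vanishes to the left of $v^+$ and never exceeds $\alpha v^2$. Hence $\Psi$ increases by at most $\alpha(v/v^+)^2$.

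Within a block, each $v^+$ is the next $v$. The numbers $(v/v^+)^2$ are therefore at least $1$, and their product over the block is at most $(2U-1)^2$. For numbers $z_i\ge1$ we have $\sum(z_i-1)\le\prod z_i-1$. So a block increases $\Psi$ by at most $\alpha(U^3+4U^2)$. Summing over the $K/U^3$ blocks and using \eqref{eq:jensen} proves the claim.
\end{proof}

\noindent\textbf{Step 3: the recursion.}
Running a strategy $K$ times, and lowering $\psi$ by $\lambda\gamma^2$ after each run, gives a $(Kn,K\lambda,K\varrho,\beta)$-strategy. We call this \emph{concatenation}. For large $K$, the concession $K\lambda$ can be reduced by almost a factor of four.

\begin{lemma}\label{lem:rec}
Let $U\ge4$ be an integer, and suppose that an $(n,\lambda,\varrho,4/U)$-strategy exists, with $\lambda,\varrho\ge1$. Put $S:=U^2Q(U^3n)$ and $K:=U^3\lceil S^2\rceil$. Then there is a strategy with parameters
\[
\Big(Kn,\ \ \big(1+\tfrac{10}U\big)\frac{K\lambda}4,\ \ \big(1+\tfrac1U\big)K\varrho,\ \ \frac1U\Big).
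\]
\end{lemma}

\begin{proof}
Given $(\psi,\gamma)$, choose a fresh direction $d$ and define
\[
M(p):=-\frac{\gamma}{S}\ip dp,\qquad\alpha:=\big(1+\tfrac1U\big)\lambda\gamma^2 .
\]
We maintain the function $F$ of Lemma~\ref{lem:one} and run the given strategy $K$ times, in blocks of $U^3$ runs. A block that begins in round $i$ uses the slope $\bar M:=M(a_i)/(1+\theta)$. For each run, let $v$ be the smallest minimizer of $F(w)-\bar Mw$ on $I$. We run the given strategy with the data
\begin{equation}\label{eq:inner}
\big(\psi+(v-1)M-F(v),\ \ v\gamma\big),
\end{equation}
and then update $F$ by \eqref{eq:update}.

We claim that, between runs, all the functions $\psi+(w-1)M-F(w)$ with $w\in I$ are admissible, so that \eqref{eq:inner} is a valid input. At points recorded before $d$ was chosen, this follows from $M(p)=0$ and $F\ge0$. For the other points we prove the stronger inequality
\begin{equation}\label{eq:inv}
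\Lambda(p)\ge\psi(p)+(w-1)M(p)-F(w)+\gamma\zeta/U\qquad\text{for all }w\in I .
\end{equation}
Since $F$ only increases, it suffices to prove \eqref{eq:inv} for the function $F^+$ obtained just after the run that records $p$.

Let $y$ be the query that produces $p$, in a block that begins in round $i$. The block has $U^3n$ rounds, so \eqref{eq:rule} gives $|y-a_i|/(1+\theta)\le Q(U^3n)\zeta$. The only cuts with a component along $d$ come from \eqref{eq:inner}, and these components have magnitude at most $U\gamma/S$. By \eqref{eq:prox} and $S\ge U^2$,
\begin{equation}\label{eq:frozen}
U\,|M(p)-\bar M|\le\frac{U\gamma}S\Big(Q(U^3n)\zeta+\frac{U\gamma}S\Big)\le\frac{\gamma\zeta}U+\frac{\gamma^2}{U^2}.
\end{equation}
Since $v\ge1/2$, property (S3) of the run gives
\[
\Lambda(p)\ge\psi(p)+(v-1)M(p)-F(v)-\lambda\gamma^2v^2+2\gamma\zeta/U .
\]
Combining this with \eqref{eq:update}, \eqref{eq:frozen}, and $|v-w|\le U$, we obtain
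\begin{align*}
\Lambda(p)-\psi(p)-(w-1)M(p)+F^+(w)
&\ge(v-w)(M(p)-\bar M)+\frac{\lambda\gamma^2v^2}U+\frac{2\gamma\zeta}U\\
&\ge-\frac{\gamma^2}{U^2}+\frac{\gamma^2}{4U}+\frac{\gamma\zeta}U\ \ge\ \frac{\gamma\zeta}U .
\end{align*}
This proves \eqref{eq:inv}.

We now verify the three properties. Every new cut has the form $\psi+\xi$ with $\xi=(v-1)M-F(v)+\xi'$, where $\xi'$ comes from one run. Since $F\ge0$, (S1) holds.

For (S2), let $\Delta_1,\dots,\Delta_K$ be the vectors supplied by the runs, and set $\Delta:=-Sd+\sum_r\Delta_r$. The subspaces of the runs are orthogonal to each other and to $d$. Hence
\[
|\Delta|^2\le S^2+K\varrho\le(1+1/U)K\varrho,\qquad\ip{\nabla\xi}\Delta\le(v-1)\gamma-v\gamma=-\gamma .
\]

For (S3), take $w=1$ in \eqref{eq:inv} and apply Lemma~\ref{lem:one}. The stated constant follows from $(1+z)(1+4z)\le(1+10z)(1-z)$ for $0\le z\le1/4$.
\end{proof}

\noindent\textbf{Step 4: counting the scales.}
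Start from the $(1,1,1,1)$-strategy, and apply Lemma~\ref{lem:rec} with $U_k:=4^{k+1}$ for $k=0,1,\dots$. This gives $(n_k,\lambda_k,\varrho_k,4^{-k})$-strategies with $n_0=1$ and $\lambda_k,\varrho_k\ge1$. Since $\sum_k1/U_k=1/3$, we have
\[
\lambda_k\le e^{10/3}4^{-k}n_k,\qquad\varrho_k\le e^{1/3}n_k .
\]
For an integer $N\ge1$, let $k_N:=\max\{k:n_k\le N\}$. Concatenate $\lceil N/n_{k_N}\rceil$ strategies of index $k_N$. The result lasts between $N$ and $2N$ rounds, and it satisfies (S1)--(S3) with
\begin{equation}\label{eq:strategy}
\lambda=60N\,4^{-k_N}\ge1,\qquad\varrho=3N,\qquad\beta=0 .
\end{equation}
Each $n_k$ is finite, so $k_N\to\infty$ for every $Q$.

Now take $Q(n)=58e^n$. Then
\[
n_{k+1}\le2\cdot58^2\,U_k^7\,e^{2U_k^3n_k}\,n_k\le2^{4U_k^3n_k}.
\]
Also $n_1\ge e^{128}$ and $n_{k+1}\ge64n_k$, so $n_k\ge4U_k^3$ for $k\ge1$. It follows that $n_{k+1}^3\le2^{3n_k^2}\le2^{n_k^3}$ for $k\ge1$. Since $n_1^3\le2^{768}\le\tau_5$, induction gives $n_k\le\tau_{k+4}$. Hence
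\begin{equation}\label{eq:depth}
k_N\ge\ls N-5 .
\end{equation}

\medskip\noindent\textbf{Step 5: realization by the plant.}
Round $j$ is the time interval $(j,j+1]$. Its anchor is $a_j:=x_1(j)$, and its queries are the sampled outputs in that interval. The output $y(0)=0$ is treated as the first query of round $0$, and it satisfies \eqref{eq:rule} trivially.

On a sampling interval, $u$ is constant, so $\dot x_1$ has a fixed direction. Once the controller has selected $u$, choose the mode on that interval so that
\[
\ip{\nu}{\dot x_1}\ge\tfrac12|\dot x_1|,\qquad\ip{\nu'}{d_j}\ge\tfrac12 .
\]
We show that \eqref{eq:rule} then holds with $Q(n)=58e^n$.

First, $\dot x_2\ge-x_2+|\dot x_1|/2$. Hence $x_2\ge0$ and
\begin{equation}\label{eq:x1}
|x_1(t)-x_1(i)|\le2e^{t-i}x_2(t)\qquad\text{for }0\le i\le t .
\end{equation}
Second, since $h\le1$, the function $z:=56x_2-|x_3|$ satisfies $\dot z\ge-2z/h$ almost everywhere. As $z(0)=0$, we have $|x_3|\le56x_2$ at all times.

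Third, $d_j$ is orthogonal to $x_1(j)$ and $y(j)$, and thus to $x_3(j)$. It follows that $\ip{d_j}{x_3}\ge0$ throughout round $j$. Let $t\in(j,j+1]$ be a sampling time. The function $s\mapsto e^sx_2(t-h+s)$ is nonnegative and concave on $[0,h]$, because its derivative is a nonnegative multiple of $e^{-s}$. Therefore $x_2(t-h+s)\ge(s/h)x_2(t)$, and
\[
\ip{d_j}{x_3(t)}\ge14\,x_2(t)\int_0^12s\,e^{-2(1-s)}ds\ge7x_2(t).
\]
By \eqref{eq:x1}, $\ip{d_j}{x_1(t)}\ge-2e\,x_2(t)\ge-6x_2(t)$. Thus $\ip{d_j}{y(t)}\ge x_2(t)$, and for $i\le j$,
\[
|y(t)-a_i|\le(56+2e^{t-i})\,x_2(t)\le58\,e^{j+1-i}\ip{d_j}{y(t)},
\]
as required.

The games below last at least $T$ rounds. After time $T$, the input may simply be held constant. The number of vectors involved is bounded in terms of $T,h,\kappa$, so fresh directions exist when $m$ is large. At the end of a game, we fix $\phi_y:=f$ and the switching signal just constructed. The controller is deterministic, so it reproduces the same trajectory on this fixed instance.

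\medskip\noindent\textbf{Step 6: convex costs.}
Both cases end with the same \emph{closing move}. Suppose that $\chi$ is affine, $\Gamma>0$, and $\chi+\Gamma$ is admissible. Choose one more fresh direction $d$ and add the admissible cut $\chi+\Gamma+\sqrt\Gamma\ip d\cdot$. Every input $u$ used so far is orthogonal to $d$, so \eqref{eq:env} gives
\begin{equation}\label{eq:close}
f(u)\ge\min(\chi+q)+\Gamma+\min_p\big\{\sqrt\Gamma\ip dp+\tfrac12|p-u|^2\big\}=\min(\chi+q)+\Gamma/2 .
\end{equation}

For (a), let $\theta=0$ and use \eqref{eq:strategy} with $N=T$. Define $\gamma$ by $5\lambda^2\varrho\gamma^2=R^2$, put $\Gamma:=\lambda\gamma^2$, and run the strategy with the constant function $\psi=2\Gamma$. By (S3), the constant $\Gamma$ is then admissible. Make the closing move with $\chi=0$.

By (S1) and (S2), all cuts are nonpositive at the point $2\lambda\gamma\Delta-\sqrt\Gamma d$. Since $\Lambda\ge0$, this point minimizes $f$, and $\min f=0$. Its squared norm is at most $4\lambda^2\varrho\gamma^2+\lambda\gamma^2\le R^2$. By \eqref{eq:close},
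\begin{equation}\label{eq:cvxlower}
f(u)-\min f\ge\frac\Gamma2=\frac{R^2}{10\lambda\varrho}=\frac{4^{k_T}R^2}{1800\,T^2}.
\end{equation}
Together with \eqref{eq:depth}, this proves (a).

\medskip\noindent\textbf{Step 7: strongly convex costs.}
Let $\theta:=1/(\kappa-1)$, so that $f$ is $1/\kappa$-strongly convex. Use \eqref{eq:strategy} with $N:=\lfloor2^{-12}\sqrt\kappa\,2^{\ls\kappa}\rfloor$. For large $\kappa_0$ we have $N\ge\log_2\kappa$, so \eqref{eq:depth} gives $k_N\ge\ls\kappa-6$. Hence
\begin{equation}\label{eq:small}
\theta\lambda\varrho\le360\cdot2^{-24}\cdot4^6\le1/8 .
\end{equation}

We run the strategy repeatedly. Between runs we maintain an affine function $\chi$, a number $\Gamma>0$, and a point $\hat p$ in the span of the fresh directions, such that
\begin{equation}\label{eq:phase}
\chi+\Gamma\text{ is admissible},\qquad\nabla\chi=-\theta\hat p,\qquad\Lambda(\hat p)\le\chi(\hat p).
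\end{equation}
Initially $\chi=0$, $\Gamma=1$, and $\hat p=0$. We show that each run restores \eqref{eq:phase} with $\Gamma/8$ in place of $\Gamma$.

Run the strategy with $\psi=\chi+\Gamma$ and $\gamma^2=\Gamma/(2\lambda)$. Let $P$ be the maximum of $0$ and the functions $\Gamma+\xi$ from this run. It is convex and depends only on the component in $V$. By (S1) and (S2), it vanishes at $(\Gamma/\gamma)\Delta$. Let $\delta\in V$ minimize $P+\theta|\cdot|^2$. By \eqref{eq:small} and the optimality condition for $\delta$,
\[
0\le P(\delta)\le2\theta\lambda\varrho\,\Gamma\le\Gamma/4,\qquad P(p)\ge P(\delta)-2\theta\ip\delta{p-\delta}\quad\text{for all }p .
\]
Define
\[
\chi^+(p):=\chi(p)+P(\delta)-\theta\ip\delta{p-\delta},\qquad\hat p^+:=\hat p+\delta .
\]

At every recorded point we have $\Lambda\ge\chi+\Gamma/2$, by \eqref{eq:phase} and (S3). Since $\Lambda$ dominates the new cuts, we also have $\Lambda\ge\chi+P$ there. Averaging these two inequalities gives
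\[
\Lambda(p)\ge\chi^+(p)+\Gamma/4-P(\delta)/2\ge\chi^+(p)+\Gamma/8 .
\]
This is the first condition in \eqref{eq:phase}, and the second is clear. For the third, note that $V$ is orthogonal to $\hat p$ and to the gradients of the old cuts. At $\hat p^+$, the old cuts are therefore at most $\chi(\hat p)$, and the new cuts are at most $\chi(\hat p)+P(\delta)$. The last quantity equals $\chi^+(\hat p^+)$, so \eqref{eq:phase} is restored.

After $\lceil T/N\rceil$ runs we have $\Gamma\ge8^{-1-T/N}$, and we make the closing move. The point $\hat p$ minimizes $\chi+q$, and all cuts are at most $\chi(\hat p)$ at $\hat p-\sqrt\Gamma d$. Hence $\min f\le\min(\chi+q)+\theta\Gamma/2$. By \eqref{eq:close}, every input used, including $u(0)=0$, satisfies
\[
f(u)-\min f\ge\Gamma/4\ge8^{-T/N}/32 .
\]
Finally, $\min f\ge0$. Also $f(0)\le1$, because the origin is the first query and all cuts present at that time are at most $1$ there. Thus $f(0)-\min f\le1$, and (b) follows. \hfill$\blacksquare$

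\subsection{Proof of Theorem~\ref{thm:upper}}

Consider one epoch, and write $\phi:=\phi(\cdot,\omega(t_0))$. The output error at reading $j$ is $\varepsilon_j:=y(t_j)-Gu_j-H\omega(t_0)$.

\medskip\noindent\textbf{Step 1: duration.}
At most $N/N_{k-1}$ waits between readings have level $k$. Since $N_{k-1}=\tau_{k-1}^2$ and $\ln N_k\le2\tau_{k-1}$,
\begin{equation}\label{eq:time}
t_N-t_0\le w(N)+c_bN\sum_{k\ge1}\frac1{\tau_{k-1}}\le c_bN .
\end{equation}

\noindent\textbf{Step 2: the guarantee of a call.}
We claim that a call of level $k$ with center $v$ returns a pair $(p,s)$ such that, for all $u\in\R^m$,
\begin{equation}\label{eq:cert}
\phi(p)\le\phi(u)+\ip s{v-u}-\eta_k|s|^2+\sum_jW_j\Big(\ell|\varepsilon_j|^2-\frac{|g_j|^2}{8\ell}\Big).
\end{equation}
The sum runs over the readings of the call. The weight $W_j$ is a product of one factor in $[K_l^{-2},1]$ for each level $1\le l\le k$. The factor of level $l$ depends only on the index $i$ in \eqref{eq:call} that is current at that level.

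For $k=0$, consider the affine function
\[
\psi(u):=\phi_u(v)+\ip{\nabla\phi_u(v)}{u-v}+\phi_y(y)+\ip{\nabla\phi_y(y)}{Gu+H\omega(t_0)-y},
\]
where $y=y(t_j)$. Its gradient is $g_j$. Convexity and smoothness give
\[
\psi(u)\le\phi(u)\le\psi(u)+\ell|u-v|^2+\ell|\varepsilon_j|^2 .
\]
Using the upper bound at $p=v-g_j/(2\ell)$ and the lower bound at $u$ proves \eqref{eq:cert}, with $W_j=1$.

For $k\ge1$, write $\eta=\eta_{k-1}$, $K=K_k$, and $\alpha_i:=\eta\,i(i+1)/2$. Let $\Sigma_i$ be the sum in \eqref{eq:cert} for the $i$th subcall. Apply \eqref{eq:cert} for this subcall at $p_{i-1}$ with weight $\alpha_{i-1}$, and at $u$ with weight $i\eta$. Since $\alpha_iv_i=\alpha_{i-1}p_{i-1}+i\eta r_{i-1}$ and $\alpha_i\eta\ge(i\eta)^2/2$, we obtain
\[
\alpha_i\big(\phi(p_i)-\phi(u)\big)+\tfrac12|r_i-u|^2\le\alpha_{i-1}\big(\phi(p_{i-1})-\phi(u)\big)+\tfrac12|r_{i-1}-u|^2+\alpha_i\Sigma_i .
\]
Sum over $i$, substitute $r_K=v-\alpha_Ks$, and divide by $\alpha_K=2\eta_k$. This gives \eqref{eq:cert}, with new factors $\alpha_i/\alpha_K\in[K^{-2},1]$.

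\medskip\noindent\textbf{Step 3: absorbing the transients.}
The slope returned by a call is a convex combination of its readings. Each input used by a call of level $k$, and the point that it returns, equals its center minus a linear combination of its own earlier readings. The coefficients are fixed numbers in $[0,N_k^2/\ell]$. These facts follow by induction from \eqref{eq:call}, because $v_i$ is a convex combination of $p_{i-1}$ and $r_{i-1}$, and $K_k\eta_{k-1}\le N_k^2/\ell$.

By \eqref{eq:voc} and \eqref{eq:time},
\begin{equation}\label{eq:err}
|\varepsilon_j|\le b^3\sum_{l=1}^je^{-(t_j-t_{l-1})}|u_l-u_{l-1}|+\bar\varepsilon,\qquad\bar\varepsilon:=b^2|\tilde x(t_0)|+c_bN\Omega .
\end{equation}
Expand each $u_l-u_{l-1}$ in the readings. Fix $i<j$, let $k=k(i,j)$, and let $j'$ be the first reading of the call of level $k-1$ that contains $j$. That call depends on $g_i$ only through its center. So, for $l\le j$, the reading $g_i$ appears in $u_l-u_{l-1}$ only when $i<l\le j'$. There are at most $N_k$ such indices. For each of them, the coefficient has magnitude at most $N_k^2/\ell$, and $t_j-t_{l-1}\ge t_{j'}-t_{j'-1}=w(N_k)$. Therefore
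\[
|\varepsilon_j|\le\frac1{500\,\ell}\sum_{i<j}N_{k(i,j)}^{-5}|g_i|+\bar\varepsilon .
\]

Let $W_j$ be the weights of the whole epoch. The factors of $W_i$ and $W_j$ agree above level $k(i,j)$, so $W_j/W_i\le N_{k(i,j)}^2$. Consider the triangular matrix with entries $\sqrt{W_j/W_i}\,N_{k(i,j)}^{-5}$. Each row and each column has at most $N_k$ entries of level $k$, so its sum is at most $\sum_{k\ge1}N_k^{-3}\le1$. The matrix thus has norm at most $1$, and
\[
\ell\sum_jW_j|\varepsilon_j|^2\le\frac1{16\ell}\sum_jW_j|g_j|^2+2\ell N\bar\varepsilon^2 .
\]
Insert this in \eqref{eq:cert} with $u=u^*$, and maximize over $s$. Using $\eta_L\ge4^{-L}N^2/(8\ell)$ and $W_j\ge N^{-2}$, we obtain
\begin{equation}\label{eq:epoch}
\phi(u_N)-\phi^*+\frac1{16\ell N^2}\sum_j|g_j|^2\le\frac{2\cdot4^L\ell}{N^2}|u_0-u^*|^2+2\ell N\bar\varepsilon^2 .
\end{equation}

For (a), we have $\Omega=0$, and the initial wait gives $\bar\varepsilon\le N^{-8}|\tilde x(0)|$. If $T$ exceeds a constant depending on $b$, then \eqref{eq:time} lets us choose $\bar N\ge\max\{2,T/c_b\}$ with $t_N\le T$. Since $L\le\ls T$, \eqref{eq:epoch} proves (a). For smaller $T$, it suffices to hold $u(0)$.

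\medskip\noindent\textbf{Step 4: repeated epochs.}
Let $l:=\ls\kappa\ge1$. The choice in (b) satisfies $\bar N\le65\tau_l^2\le\tau_{l+3}$. Hence $L\le l+3$ and $4^L\kappa/N^2\le1/64$. Write $R_0:=|u_0-u^*|$, where $u^*$ is the optimizer at time $t_0$. Strong convexity and \eqref{eq:epoch} give
\[
|u_N-u^*|\le R_0/4+2N^2\bar\varepsilon,\qquad|g_j|\le6\ell N^2(R_0+\bar\varepsilon).
\]
By the coefficient bound of Step 3, $|u_j-u_0|\le6N^5(R_0+\bar\varepsilon)$ for all $j\le N$.

Define $Z:=R_0+8b^2N^2|\tilde x(t_0)|$. The total variation of the input in the epoch is at most $12N^6(R_0+\bar\varepsilon)$. So \eqref{eq:voc} gives, throughout the epoch,
\begin{equation}\label{eq:within}
|\tilde x(t)|\le13b^2N^6Z+c_bN^7\Omega .
\end{equation}
At $t=t_N$, the first two terms of \eqref{eq:voc} carry an additional factor $e^{-w(N)}$. Hence
\[
8b^2N^2|\tilde x(t_N)|\le Z/4+c_bN^2\Omega .
\]
By strong convexity, the map $\omega\mapsto u^*$ is $\kappa|H|$-Lipschitz. Since $\kappa\le N^2$, the optimizer moves by at most $c_bN^3\Omega$ during the epoch. The next value of $R_0$ is therefore at most $Z/4+c_bN^3\Omega$, and the next value of $Z$ satisfies
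\[
Z^+\le Z/2+c_bN^3\Omega .
\]

In the first epoch, $Z\le c_bN^3(|\tilde z(0)|+\Omega)$, and the same bound holds for $|\tilde z(t)|$ during the initial wait. Within any epoch, \eqref{eq:within} and the bound on the inputs give $|\tilde z(t)|\le c_b(N^6Z+N^7\Omega)$. Together with \eqref{eq:time}, these estimates yield
\[
|\tilde z(t)|\le c_bN^9\big(e^{-t/(c_bN)}|\tilde z(0)|+\Omega\big).
\]
Since $N=O(\sqrt\kappa\,2^{\ls\kappa})=O(\kappa)$, this proves (b). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:dich}}

If $\pi(n)=0$, then holding an input for $n+1$ steps forces $y_j=u_j$ at the last of them. Nesterov's method \cite{Nesterov}, whose error is $O(1/k^2)$ after $k$ exact gradients, then gives $\mathcal E_\pi(T)=O(1/T^2)$.

Suppose instead that $\pi$ is positive. In the game from the proof of Theorem~\ref{thm:lower}, let round $j$ have the anchor $a_j:=u_j$ and the single query $y_j:=u_j+\zeta_jd_j$, where $\zeta_j$ is the right-hand side of \eqref{eq:kernel}. Then $\ip{d_j}{y_j}=\zeta_j$. Since $\pi$ is nonincreasing, $\zeta_j\ge\pi(j+1-i)|u_j-u_i|$ for $i\le j$. Thus \eqref{eq:rule} holds with $Q(n)=1+1/\pi(n)$.

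The bound \eqref{eq:cvxlower} holds for every $Q$, and it applies to $u_T$ if the closing direction is chosen after $u_T$. Hence $T^2\mathcal E_\pi(T)\ge4^{k_T}/1800$, which tends to infinity. \hfill$\blacksquare$

\section{Conclusions}

We determined the order of the optimal dimension-free rates for deterministic sampled-data feedback optimization of stable switched LTI plants with common equilibria. Nesterov's rates are unattainable. Each of about $\ls\kappa$ time scales costs a factor of two, and a controller with one momentum reset per scale pays no more, up to a constant. The adversary adapts the cost to the trajectory, so the argument does not cover a randomized controller facing a cost fixed in advance. Whether randomization restores the rate $1/\sqrt\kappa$ remains open.

\end{document}
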